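\documentclass{article}
\usepackage{times,latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\pen}{\mathit{pen}}

\begin{document}

\title{Approximating acyclic CP-nets with weighted constraints:
a proof by making change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional preferences are easy to state, but comparing outcomes with
them is hard. Domshlak, Rossi, Venable and Walsh translated acyclic
CP-nets, with finite domains and strict local preferences, into weighted
soft constraints, and proved that a preferred outcome always receives a
smaller penalty. We give a simpler proof of this theorem for the same
translation. Reading penalties as coins and the definition of the weights
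as an exchange rate, we replace the estimate of gains against losses by
one exchange and one inclusion. We also determine, for a fixed acyclic
graph and domains of size at least two, which positive weights work for
all preference tables.
\end{abstract}

\section{Introduction and Motivation}

A customer configuring a product tends to speak qualitatively: with the
large screen, she would rather have the large battery. The manufacturer's
requirements tend to be numerical. CP-nets~\cite{cpnets} describe the
first kind of information, and soft constraints~\cite{semiring} the
second. To use both in one solver, we would like to turn the customer's
statements into numbers without losing any comparison that they imply.

Domshlak, Rossi, Venable and Walsh~\cite{drvw} showed how to do this for
acyclic CP-nets with finite domains and strict local preferences. Each
feature is charged for the rank of its value, at a price computed from
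the prices of its children. Their main approximation result (Theorem~3
of~\cite{drvw}) says that this translation is {\em information
preserving}: whenever the net prefers one outcome to another, the former
is strictly cheaper. A journal treatment appeared in~\cite{journal}.
Related numerical functions were later used to prune dominance queries by
Li, Vo and Kowalczyk~\cite{li} and by Laing, Thwaites and
Gosling~\cite{laing}.

The proof in~\cite{drvw} subtracts two penalties and weighs the least
possible gain at one feature against the greatest possible loss at its
children. This method comes from the UCP-nets of Boutilier, Bacchus and
Brafman~\cite[Propositions~2 and~3]{ucp}, and in condensed form it is the
simplest earlier proof that we know. Here we avoid the subtraction and
the estimate. We give each outcome a purse of coins. For a single flip,
we show that the worse outcome, after changing at most one coin, owns all
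the coins of the better one and more.

The device is an old one. It is borrowing, as in mixed-radix arithmetic,
and the replacement of one object by several lower ones is the basic step
of the multiset ordering of Dershowitz and Manna~\cite{dm}. Only its
application to this theorem is offered as new. The earlier proof is
already elementary, so the saving is modest; Section~\ref{s:compare} says
exactly what it is. Our proofs use no outside result.

\section{Formalisms for Preferences}

\subsection{Soft constraints}

A {\em weighted constraint} attaches a penalty in $[0,+\infty]$ to each
assignment of its variables. A hard constraint uses only the penalties
$0$ and $+\infty$. The penalty of a complete assignment is the sum of its
local penalties, and smaller is better. In the terminology
of~\cite{semiring,drvw}, a set of weighted constraints is a soft
constraint problem over the {\em min+} semi-ring.

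\subsection{CP-nets}

An {\em acyclic CP-net} $N$ has finitely many {\em features}, which are
the nodes of a directed acyclic graph. A feature $X$ has parents
$\Pa(X)$, children $\Ch(X)$, and a finite nonempty domain $\cD(X)$ of
size $d_X$. For each assignment to $\Pa(X)$, the net gives a strict order
on $\cD(X)$, total or partial, called a {\em row} of the table of $X$.

An {\em outcome} assigns a value to every feature, and so selects one row
of each table. An {\em improving flip} at $X$ replaces the value of $X$
by one that is better in the selected row, and leaves all other values
alone. We write $\alpha\succ\beta$ if a nonempty sequence of improving
flips leads from $\beta$ to $\alpha$.\footnote{Equivalently, $\alpha$ is
above $\beta$ in every ranking of the outcomes that respects the
improving flips~\cite{cpnets}. Our proof serves either definition, since
it shows that the ranking by penalty is one of these rankings.}

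Our running example is the net used in~\cite{drvw}. It has binary
features $A,B,C,D$ and arcs $A\to C$, $B\to C$, $C\to D$. The values $a$
and $b$ are always preferred. The preferred value of $C$ is $c$ given
$ab$ or $\bar a\bar b$, and $\bar c$ otherwise. The preferred value of
$D$ is $d$ given $c$, and $\bar d$ given $\bar c$.

\section{From CP-nets to Soft Constraints}

We first recall the translation of~\cite{drvw}. In each row of the table
of $X$, number the values $0,1,\ldots,d_X-1$ from best to worst. If the
row is a partial order, use any fixed linear extension. Let $r_X(o)$ be
the number of the value that the outcome $o$ gives to $X$, in the row
selected by $o$. The weights are
\begin{equation}\label{e:weights}
w_X=
\begin{cases}
1 & \text{if $X$ has no children,}\\[2pt]
\sum_{Y\in\Ch(X)} d_Y\,w_Y & \text{otherwise.}
\end{cases}
\end{equation}
They are computed from the sinks upwards, and are all positive.

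The weighted problem $N_c$ has one soft constraint for each feature $X$.
It involves $X$ and its parents, and charges $w_X r_X(o)$. To make these
constraints binary, the SC-net of~\cite{drvw} stores each tuple of two or
more parent values in an auxiliary variable, tied to the parents by hard
constraints. An outcome has exactly one extension satisfying those
constraints, and they charge it nothing. Its penalty in $N_c$ is
therefore
\[
\pen(o)=\sum_X w_X\,r_X(o),
\]
and $\alpha>_{min+}\beta$ means $\pen(\alpha)<\pen(\beta)$.

\subsection{Weighted constraints as coins}

Let an {\em $X$-coin} be worth $w_X$, and give the outcome $o$ a purse
with $r_X(o)$ such coins for each feature $X$. The purse is worth
$\pen(o)$. By~(\ref{e:weights}), if $X$ has children, an $X$-coin can be
{\em changed}, at equal value, into $d_Y$ $Y$-coins for every child $Y$.

In the example, the coins of $A,B,C,D$ are worth $4,4,2,1$. Consider the
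improving flip from $\beta=a\bar b\bar c\bar d$ to
$\alpha=ab\bar c\bar d$. The purse of $\beta$ is a single $B$-coin, and
that of $\alpha$ is a single $C$-coin. After changing its coin, $\beta$
has two $C$-coins, so its purse is worth more. The general case is no
harder.

\begin{theorem}[Domshlak, Rossi, Venable and Walsh]\label{t:main}
Let $N$ be an acyclic CP-net with finite domains and strict rows. For all
outcomes $\alpha$ and $\beta$, if $\alpha\succ\beta$ then
$\pen(\alpha)<\pen(\beta)$. That is, $N_c$ is information preserving.
\end{theorem}

\begin{pf}
By transitivity, we may assume that $\alpha$ comes from $\beta$ by one
improving flip, at $X$ say. Then $\beta$ has more $X$-coins than
$\alpha$. It can be short only of coins of the children of $X$, since
every remaining feature keeps both its value and its row. If $X$ has
children, let $\beta$ change one spare $X$-coin: for each child $Y$ it
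receives $d_Y$ $Y$-coins, which is more than $\alpha$ has. With or
without children, $\beta$ now has all the coins of $\alpha$ and at least
one more, so its purse is worth more.
\end{pf}

No bound on the domain sizes or on the degrees is needed. The case of a
single flip is also the {\em cp-condition} of~\cite{drvw}: each statement
of the net is respected, whatever values the other features take.

The proof of the main theorem is now complete. As a complement, we
identify all the weights that could replace~(\ref{e:weights}). The
condition below is a strict form of the span condition
in~\cite[Proposition~3]{ucp}, and its sufficiency is already shown within
the proof in~\cite{drvw}. We reprove this with coins and add the
converse.

\begin{theorem}\label{t:weights}
Fix a directed acyclic graph, finite domains with all $d_X\ge2$, and
positive real weights $v_X$. The penalty $\sum_X v_X r_X(o)$ is
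information preserving for every CP-net with this graph and these domains
if and only if
\begin{equation}\label{e:cond}
v_X>\sum_{Y\in\Ch(X)}(d_Y-1)\,v_Y\qquad\text{for every feature }X.
\end{equation}
\end{theorem}

\begin{pf}
Let an $X$-coin now be worth $v_X$. Assume~(\ref{e:cond}), and consider
an improving flip at $X$ from $\beta$ to $\alpha$. Let $\beta$ give up a
spare $X$-coin and take $d_Y-1$ $Y$-coins for each child $Y$. Its purse
strictly loses value, and afterwards contains that of $\alpha$. So it was
worth more to begin with.

For the converse, identify each $\cD(Y)$ with $\{0,\ldots,d_Y-1\}$.
Consider the net in which every feature prefers smaller values when the
sum of its parents' values is even, and larger values when it is odd. Fix
$X$. Build $\beta$ in topological order, giving $X$ its second best value
and every other feature its best value. The penalty of $\beta$ is $v_X$.
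Let $\alpha$ result from flipping $X$ to its best value. This moves the
value of $X$ by one, so it reverses the row of each child, whose value
goes from best to worst. No other row changes. The penalty of $\alpha$ is
thus the right side of~(\ref{e:cond}), and information preservation
forces the inequality.
\end{pf}

\subsection{SLO constraints}

The last step in the proof of Theorem~\ref{t:main} needs an extra coin to
count for something. This fails in the second translation of~\cite{drvw},
the SLO model. There, each constraint returns a vector, an outcome
receives the lexicographically least of its vectors, and larger is
better.

Take two independent binary features, with $a$ preferred to $\bar a$ and
$b$ to $\bar b$. The values $a$ and $b$ receive $(1,1)$, while $\bar a$
receives $(0,1)$ and $\bar b$ receives $(1,0)$. Both $\bar a b$ and
$\bar a\bar b$ then receive $(0,1)$, although
$\bar a b\succ\bar a\bar b$. This is the familiar drowning effect of
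combining preferences by a minimum. The strict preservation stated
without proof in~\cite{drvw} for the SLO model therefore does not hold
with the operator defined there. Theorem~\ref{t:main}, which concerns
only min+, is unaffected.

\subsection{Comparing the two proofs}\label{s:compare}

For a fair comparison, we condense the argument of~\cite{drvw,ucp} as far
as we can. For an improving flip at $X$, it reads
\begin{align*}
\pen(\beta)-\pen(\alpha)
&= w_X\bigl(r_X(\beta)-r_X(\alpha)\bigr)
  -\sum_{Y\in\Ch(X)} w_Y\bigl(r_Y(\alpha)-r_Y(\beta)\bigr)\\
&\ge w_X-\sum_{Y\in\Ch(X)}(d_Y-1)\,w_Y\\
&>0,
\end{align*}
where the last step substitutes~(\ref{e:weights}) to obtain $1$ for a
sink and $\sum_{Y\in\Ch(X)}w_Y$ otherwise. So this argument expands a
signed weighted sum, finds its worst case, and then verifies an auxiliary
inequality between the weights.

The proof of Theorem~\ref{t:main} does none of these three computations.
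It uses~(\ref{e:weights}) as the equality that it is, and otherwise only
compares numbers of coins of the same kind. It also explains the factor
$d_Y$ in~(\ref{e:weights}), which appears as slack in the estimate: $d_Y$
is the least number of $Y$-coins that no outcome holds.

The two proofs share the reduction to one flip, and the observation that
a flip affects only a feature and its children. They also rest on the
same underlying fact, that a parent outweighs its children. We claim a
simpler way of using this fact, not a different reason for the theorem.
By Theorem~\ref{t:weights}, when all domains have at least two values,
the fact is equivalent to preservation for all tables on the given graph.

\section{Future Work}

Changing and discarding coins defines a partial order on purses that
makes no reference to their values. By the proof of
Theorem~\ref{t:main}, it retains every comparison made by the CP-net. It
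would be interesting to know for which nets it adds no others, and how it
relates to the approximation by symbolic weights that Wilson, Dubois and
Prade~\cite{wdp} study for Boolean features.

\end{document}
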